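# TALC: A trim-and-linearize method for fitting distances, tensors and constrained factorizations with relative error guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding a corrupted table of distances in $\mathbb R^d$, decomposing a tensor, and factoring a matrix into nonnegative factors are instances of one problem. An array is to be fitted by a multilinear function of short vectors, which may be constrained and may be shared between its modes. Existing approximation schemes cover only special cases, such as unconstrained matrices. We present a method, called TALC, for the general problem. It removes entries with large residuals and fits linearizations of the model inside a trust region. For arrays of any fixed order and any entrywise $\ell_p$ loss with rational $p\ge0$, its cost is within a factor $1+\varepsilon$ of the optimum. It makes no assumption on the data and relaxes neither the rank nor the constraints. Its running time is $2^{\mathrm{poly}(r/\varepsilon)}N^{\mathrm{poly}(r)}$, where $N$ is the input length and $r$ is the complexity of the model. In particular, it approximates the least number of distances that must be corrected for a table to embed in $\mathbb R^d$. This answers a question of Cohen-Addad et al. (2024).

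## 1 Introduction

Many methods in unsupervised learning explain a large array by attaching a short vector to each index. In multidimensional scaling, these vectors are points whose distances should match given dissimilarities. In tensor decomposition they are rows of the factor matrices, and in nonnegative matrix factorization (NMF) they are nonnegative loadings. Real data follow none of these models exactly, and some entries may be gross errors. One would therefore like a fit that is nearly the best possible, whatever the data.

We study the following *constrained multilinear fitting* problem. Fix an order $q\ge2$ and a rational $p\ge0$. Let $\rho(t)=|t|^p$ if $p>0$, and $\rho(t)=\mathbf 1[t\ne0]$ if $p=0$. The input is an array $A$ indexed by $e\in[n]^q$, a set $\mathcal X_i\subseteq\mathbb R^r$ for each *item* $i\in[n]$, and a set $\mathcal Y$ of $q$-linear forms on $\mathbb R^r$. A solution consists of a form $\Phi\in\mathcal Y$ and *labels* $x_i\in\mathcal X_i$. Writing $x_e=(x_{e_1},\dots,x_{e_q})$, define

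$$
\mathrm{cost}(\Phi,x)=\sum_{e\in[n]^q}\rho\big(A_e-\Phi(x_e)\big),\qquad \mathrm{OPT}=\inf_{\Phi,x}\mathrm{cost}(\Phi,x).
$$

For $p=0$, OPT is the least number of entries that must be declared corrupted. Section 4 casts the models above in this form.

**Related work.** Most worst-case results concern unconstrained matrices of rank $k$. Ban et al. (2019) gave approximation schemes for $0<p<2$ and for factors over finite domains. Mahankali and Woodruff (2021) gave a faster scheme with output rank $3k$, and Anderson et al. (2026) studied exponents $p>2$. For $p=0$ over the reals, Cohen-Addad et al. (2024) achieved a factor $1+\varepsilon$ in time $n^{2^{\mathrm{poly}(k/\varepsilon)}}$. They asked for extensions to other factorization problems and to finite-dimensional distance problems.

Less is known for other models. For tensors, Song et al. (2019) achieved a factor $1+\varepsilon$ under the squared loss, but their factors for the $\ell_1$ loss grow polynomially with the rank. Exact NMF is solvable in polynomial time for fixed $k$ (Arora et al., 2012; Moitra, 2013), while the guarantee of Arora et al. for approximate NMF is not of relative error type.

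For corrupted distances, Kundu et al. (2025) proved recovery under structural assumptions on the data and the outliers. Bentert et al. (2025) gave algorithms that are exponential in the number of corrections, and approximation algorithms for deleting whole points. Schemes with additive error are known for objectives based on unsquared distances (Demaine et al., 2021; Anderson et al., 2025).

**Limitations of existing methods.** Three obstacles separate these results from the general problem.

1. Schemes for matrices fix one factor and then solve for each row of the other separately. This is impossible when the same labels appear in several modes, as they do for distances.
2. Linear-algebraic reductions use projections and differences of solutions. These operations do not preserve nonlinear constraints.
3. Sampling methods for dense constraint satisfaction give an additive error, which is of no use when the model fits well.

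This leaves the following question: *does every constrained multilinear model of bounded complexity admit a polynomial-time $(1+\varepsilon)$-approximation?*

**Our contributions.** We prove that it does, with an exponent of $N$ that does not depend on $\varepsilon$ (Theorem 3.3). To our knowledge, this gives the first relative error approximation schemes for the number of corrupted distances in $\mathbb R^d$, for tensor decompositions under $\ell_p$ losses with $p\neq2$, and for NMF.

The outline of our method comes from RGNMR, the robust matrix completion algorithm of Vaknin Laufer and Nadler (2025), which builds on Zilber and Nadler (2022) and Yi et al. (2016). In the form that they analyze, RGNMR discards entries whose residual stands out in both their row and their column. It then fits a linearization to the other entries, subject to a trust region and a bound on the row norms. This succeeds because incoherence prevents a low rank error from concentrating on the discarded entries.

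Our main observation is that a weighted form of incoherence can be *created* on every input, even with constraints and shared labels. We construct item weights $\pi_i$ and trust regions that contain a near-optimal solution. Within these regions, the loss $\rho$ of the change in any entry $e$ is at most proportional to $\pi_{e_1}\cdots\pi_{e_q}$. Trimming and linearization then apply with no assumption on the data.

We also borrow several other devices:

- weighted maximum determinant bases (Chierichetti et al., 2017), a relative of Auerbach bases;
- labeling items batch by batch from small samples (Goldreich et al., 1998);
- handing a few real unknowns to a polynomial solver (Arora et al., 2012; Razenshteyn et al., 2016; Cohen-Addad et al., 2024);
- the fact, used in active regression, that very large residuals barely react to a bounded update (Musco et al., 2022).

## 2 The TALC algorithm

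TALC stands for *trim and linearize under constraints*. We begin with some notation.

A *slot* is a pair $s=(a,f)$ of a position $a\in[q]$ and a tuple $f\in[n]^{q-1}$. The entry obtained by inserting item $i$ into $f$ at position $a$ is denoted $i\circ s$. Given $\Phi$ and labels $z$, define $w_s(z)\in\mathbb R^r$ so that $\langle w_s(z),y\rangle$ is the value of $\Phi$ with $y$ at position $a$ and the labels $z_f$ elsewhere. Thus $\langle w_s(z),z_i\rangle=\Phi(z_{i\circ s})$.

By $\arg\min$ we mean the lexicographically first minimizer. We apply it only to lower semicontinuous functions on nonempty compact sets, where it exists.

We assume that $1/\varepsilon$ is an integer. With the constant $C_p\ge1$ of Lemma B.1, set

$$
\begin{gathered}
\mu=\lceil 2^{p+1}(q+2)r^{p+1}\rceil,\qquad G=\lceil 2^{p+2}q^p\mu^q\rceil,\qquad D=2(q+2)G^3/\varepsilon,\\
B=\big\lceil (G/\varepsilon)(C_pG/\varepsilon)^p q^pD^q\big\rceil,\qquad M=\lceil2^p\rceil B,\qquad \kappa=\frac{\varepsilon}{q^2(q+1)M}.
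\end{gathered}
$$

Here $\mu$ and $G$ are polynomial in $r$, and $D,B,M,1/\kappa$ are polynomial in $r/\varepsilon$. The algorithm also uses a scale $\Gamma>0$, a rough estimate of OPT that is computed in Section 2.1.

**Initial labels.** An *anchor* consists of $r$ slots $s_1,\dots,s_r$ and a real parameter vector

$$
\theta=\big(\Phi,Q,R,(u_l,v_l,\alpha_l,\beta_l)_{l\le r}\big),
$$

where $\Phi\in\mathcal Y$, $Q\in\mathbb R^{r\times r}$, $u_l,v_l\in\mathbb R^r$ and $R,\alpha_l,\beta_l\ge0$. It defines

$$
\sigma(y)=\sum_l\alpha_l\rho(\langle u_l,y\rangle),\qquad \nu(y)=\sum_l\beta_l\rho(\langle v_l,y\rangle),\qquad \mathcal X_i(\theta)=\{y\in\mathcal X_i: Qy=0,\ \|y\|\le R\}.
$$

The function $\sigma$ serves as a row norm, and $\nu$ measures the size of a step. The initial label of item $i$ is a regularized fit to $r$ entries:

$$
b_i=\arg\min_{y\in\mathcal X_i(\theta)}h_i(y),\qquad h_i(y)=\sigma(y)+\sum_l\beta_l\,\rho\big(A_{i\circ s_l}-\langle v_l,y\rangle\big).\tag{1}
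$$

Let $\bar\sigma_i$ be $\sigma(b_i)$ rounded up to a multiple of $1/n$. Let $\bar\rho_e$ be $\rho(A_e-\Phi(b_e))/\Gamma$ rounded up to a multiple of $\varepsilon/n^q$. These numbers form the *profile* of the anchor. The anchor is *valid at scale* $\Gamma$ if the following hold:

- **(V1)** Every set $\mathcal X_i(\theta)$ is nonempty.
- **(V2)** For all $a\in[q]$ and $y_1,\dots,y_q\in\ker Q$, we have $\rho(\Phi(y_1,\dots,y_q))\le\Gamma\,\nu(y_a)\prod_{a'\ne a}\sigma(y_{a'})$.
- **(V3)** $\sum_i\bar\sigma_i\le G$ and $\sum_e\bar\rho_e\le G$.

Appendix A partitions the valid anchors into $(N/\varepsilon)^{\mathrm{poly}(r)}$ *cells*. Anchors in one cell have the same slots and the same profile. TALC treats each cell separately.

**Trust regions and trimming.** The profile determines the weights

$$
m_i=\frac1n+\bar\sigma_i+\sum_{e\ni i}\bar\rho_e,\qquad \pi_i=\frac{m_i}{\sum_jm_j},\qquad \pi_e=\prod_{a=1}^q\pi_{e_a}.
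$$

By (V3),

$$
\sigma(b_i)\le m_i\le(q+2)G\,\pi_i\le D\pi_i.\tag{2}
$$

The trust region of item $i$ and the set of removed entries are

$$
\mathcal T_i(\theta)=\{y\in\mathcal X_i(\theta):\sigma(y)+\nu(y-b_i)\le D\pi_i\},\qquad \Lambda=\{e:\bar\rho_e>B\pi_e\}.
$$

Each trust region is compact and contains $b_i$. Define the trimmed cost $F$ by

$$
\varphi_e(\Phi,y)=\mathbf 1[e\notin\Lambda]\,\frac{\rho(A_e-\Phi(y))}{\Gamma\pi_e},\qquad F(\Phi,x)=\mathbb E_{e\sim\pi^{\otimes q}}\,\varphi_e(\Phi,x_e).
$$

**Linearized update.** Call item $i$ *heavy* if $\pi_i>\kappa$. There are fewer than $1/\kappa$ heavy items. Group the other items greedily into batches $P_1,\dots,P_K$ with $\pi(P_j)\le2\kappa$ and $K\le1+1/\kappa$.

For each batch $P_j$, draw $S$ independent slots $s_{j1},\dots,s_{jS}$, each with a uniform position and with $f\sim\pi^{\otimes(q-1)}$. Introduce an unknown vector $w_{jl}\in\mathbb R^r$ for each drawn slot. An item $i\in P_j$ receives the label

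$$
x_i=\arg\min_{y\in\mathcal T_i(\theta)}\ \sum_{l:\ i\circ s_{jl}\notin\Lambda}\frac{\rho\big(A_{i\circ s_{jl}}-\langle w_{jl},y\rangle\big)}{\pi_{i\circ s_{jl}}}.\tag{3}
$$

The labels of the heavy items are also unknowns. Let $\omega$ collect these labels and all the vectors $w_{jl}$. We call $\omega$ *admissible* if each heavy label lies in its trust region. Every $\theta$ in the cell and every admissible $\omega$ then define a feasible solution $(\Phi,x(\theta,\omega))$.

> **Algorithm 1: Refinement of a cell**
>
> **Input:** the instance, $\varepsilon$, $\Gamma$, and a cell $\Theta$.
>
> 1. Compute $\pi$, $\Lambda$, the heavy items and the batches.
> 2. Draw $S$ slots for each batch.
> 3. Independently draw $S'$ entries from $\pi^{\otimes q}$. Let $\hat F(\theta,\omega)$ be the average of $\varphi_e(\Phi,x_e(\theta,\omega))$ over these entries.
> 4. Find $\theta\in\Theta$ and an admissible $\omega$ at which $\hat F$ is within $\varepsilon$ of its infimum.
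>
> **Output:** $(\Phi,x(\theta,\omega))$.

The sample sizes $S,S'=\mathrm{poly}(r/\varepsilon)$ are fixed in Appendix B.2. TALC runs Algorithm 1 on every cell. It evaluates each output with every entry's loss rounded up to a multiple of $\varepsilon\Gamma/n^q$, and returns the best one.

**Remark 2.1.** Unlike in RGNMR, the set $\Lambda$ is not an estimate of planted outliers, and its entries still count in the cost. They may be ignored during the fit because their total cost is almost constant over the trust regions.

### 2.1 Estimating the optimal cost

Let $\Gamma_0$ be the infimum of the scales at which some anchor is valid. Appendix A shows how to compute it. By (V3), the initial labels of a valid anchor cost at most $G\Gamma$. By Theorem 3.2 below, a valid anchor exists at every scale $\Gamma>\mathrm{OPT}$. Hence

$$
\mathrm{OPT}/G\le\Gamma_0\le\mathrm{OPT}.\tag{4}
$$

If $\Gamma_0>0$, TALC uses a rational $\Gamma\in[2G\Gamma_0,3G\Gamma_0]$. The case $\Gamma_0=0$ is handled in Appendix B.5.

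## 3 Approximation guarantees

**Notations.** The array is given explicitly and has rational entries. We denote the bit length of the whole input by $N$, so $N\ge n^q$. Constants, and the polynomials written as $\mathrm{poly}(\cdot)$, depend only on $p$ and $q$. Running times count bit operations. Output coordinates are real algebraic numbers, which cannot be avoided because a constraint set may have no rational point.

**Assumptions.** Our only assumption concerns the description of the model.

**Assumption 1.** Each of the sets $\mathcal X_1,\dots,\mathcal X_n\subseteq\mathbb R^r$ and $\mathcal Y\subseteq\mathbb R^{r^q}$ is nonempty. Each is given by at most $r$ inequalities $f\ge0$, where $f$ is a rational polynomial of degree at most $r$.

Using the single parameter $r$ loses no generality, since labels can be padded with coordinates that the forms ignore.

**Main theorems.** The first theorem says that Algorithm 1 competes with any solution inside the trust regions.

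**Theorem 3.1.** *Let $\Gamma>0$ be rational and let $\Theta$ be a cell at scale $\Gamma$. Fix $\theta^*\in\Theta$, with form $\Phi^*$, and labels $z_i\in\mathcal T_i(\theta^*)$. With probability at least $4/5$, Algorithm 1 returns a solution of cost at most*

$$
\mathrm{cost}(\Phi^*,z)+12\,\varepsilon\Gamma.
$$

*Its running time is $2^{\mathrm{poly}(r/\varepsilon)}N^{\mathrm{poly}(r)}$ times a polynomial in the bit length of $\Gamma$.*

The second says that, for some anchor, the trust regions contain a near-optimal solution.

**Theorem 3.2.** *Let $(\Phi^*,x^*)$ be a solution of cost at most $\Gamma$, where $\Gamma>0$. There is an anchor with parameters $\theta^*$ and form $\Phi^*$, valid at scale $\Gamma$, and there are labels $z_i\in\mathcal T_i(\theta^*)$ such that*

$$
\mathrm{cost}(\Phi^*,z)\le\mathrm{cost}(\Phi^*,x^*)+\varepsilon\Gamma.
$$

Together they give our main result.

**Theorem 3.3.** *Fix $q\ge2$ and a rational $p\ge0$. Given an instance satisfying Assumption 1 and $\varepsilon\in(0,1)$, a randomized algorithm running in time $2^{\mathrm{poly}(r/\varepsilon)}N^{\mathrm{poly}(r)}$ returns a feasible solution that, with probability at least $4/5$, satisfies*

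$$
\mathrm{cost}(\Phi,x)\le(1+\varepsilon)\,\mathrm{OPT}.
$$

*The only exception is when $\mathrm{OPT}=0$ and is not attained, so that no such solution exists. The algorithm detects this case. It can then reach cost at most $2^{-\ell}$ for any given $\ell$, with a further factor $\mathrm{poly}(\ell)$ in time.*

**Remark 3.1.** The exponent of $N$ should be expected to grow with $r$. A relative error guarantee decides whether an exact fit exists. Solving exact NMF of inner dimension $k$ in time $N^{o(k)}$ would refute the Exponential Time Hypothesis (Arora et al., 2012).

**Remark 3.2.** The dependence on $1/\varepsilon$ cannot be polynomial in general, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $p=0$ the cost is an integer of size at most $n^q$, and the rank one matrix problem is already NP-hard (Gillis and Vavasis, 2018).

**Comparison to other approximation guarantees.** Table 1 lists the closest worst-case results known to us. Unconstrained matrices also fit our framework, but they already have approximation schemes and are not our subject.

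| Problem | Earlier guarantee | Theorem 3.3 |
|---|---|---|
| Corrupted distances in $\mathbb R^d$ | Exact, in time exponential in OPT (Bentert et al., 2025) | Factor $1+\varepsilon$, in time independent of OPT |
| Tensors of rank $k$, $p=1$ | Factor growing polynomially in $k$ (Song et al., 2019) | Factor $1+\varepsilon$ |
| Tensors of rank $k$, $p=2$ | Factor $1+\varepsilon$ (Song et al., 2019) | Factor $1+\varepsilon$, also with nonnegative or shared factors |
| NMF with optimal error $\delta\lVert A\rVert_F$ | Error $O(\delta^{1/2}k^{1/4})\lVert A\rVert_F$ (Arora et al., 2012) | Error $(1+\varepsilon)\delta\lVert A\rVert_F$ |

*Table 1: Guarantees on arbitrary inputs. Some of the earlier algorithms depend more mildly on the input length.*

## 4 Results for specific models

A rational linear subspace or a single rational point is defined by one quadratic inequality. Every model below therefore satisfies Assumption 1, with $r$ polynomial in its dimension or rank. Each corollary holds for every fixed rational $p\ge0$, with probability at least $4/5$.

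**Corollary 4.1 (distances).** *Given rational dissimilarities $\Delta_{ij}\ge0$ and a dimension $d$, one can find in time $2^{\mathrm{poly}(d/\varepsilon)}N^{\mathrm{poly}(d)}$ points $\xi_1,\dots,\xi_n\in\mathbb R^d$ that minimize*

$$
\sum_{i<j}\rho\big(\|\xi_i-\xi_j\|^2-\Delta_{ij}^2\big)
$$

*up to a factor $1+\varepsilon$.*

*Proof.* Take $q=2$, $A_{ij}=A_{ji}=\Delta_{ij}^2$, $A_{ii}=0$ and $\mathcal X_i=\{(\xi,\|\xi\|^2,1):\xi\in\mathbb R^d\}$. The squared distance is a fixed bilinear form in two such labels, and the cost is twice the displayed sum. The infimum is attained. For $p=0$ the objective takes finitely many values, and for $p>0$ it is continuous and coercive once $\xi_1=0$. ∎

For $p=0$ this objective counts the violated distances. For $p=2$ it is the S-stress of Takane et al. (1977).

**Corollary 4.2 (tensors).** *For tensors of fixed order, Theorem 3.3 applies with $r=\mathrm{poly}(k)$ to approximation of CP rank $k$, Tucker rank $(k,\dots,k)$, tensor train rank $k$, and symmetric rank $k$. In each case the factors may be required to be nonnegative.*

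*Proof.* For symmetric rank, use labels in $\mathbb R^k$ and the forms $\sum_{l\le k}\lambda_l\prod_ay_a(l)$.

For the other formats, let the items be the disjoint union of the index sets of the $q$ modes. Split each label into $q$ blocks, and require the label of an item in mode $a$ to vanish outside block $a$. Let $\Phi$ read only block $a$ of its $a$-th argument. Then $\Phi(x_e)=0$ unless $e_a$ belongs to mode $a$ for every $a$, and we pad $A$ with zeros at all other entries.

On the blocks, $\Phi$ is the diagonal form for CP, an arbitrary core for Tucker, and the matrix product for tensor trains. Nonnegativity adds $\mathrm{poly}(k)$ linear inequalities. ∎

**Corollary 4.3 (NMF).** *In time $2^{\mathrm{poly}(k/\varepsilon)}N^{\mathrm{poly}(k)}$ one can find nonnegative matrices $U,V$ with $k$ columns that minimize $\sum_{ij}\rho\big((A-UV^\top)_{ij}\big)$ up to a factor $1+\varepsilon$. The same holds under the constraint $U=V$.*

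*Proof.* The first claim is the nonnegative CP case with $q=2$. For the second, take $\mathcal X_i=\mathbb R^k_{\ge0}$ and let $\Phi$ be the inner product. In both cases the set of feasible products is closed, so the infimum is attained. ∎

## 5 Limitations and future research

TALC is a complexity result. Its polynomials have high degree and it relies on quantifier elimination, so we do not propose it as a practical method and report no experiments. For individual models, such as distances, it would be interesting to make the exponent of $N$ an absolute constant.

Our analysis needs the whole array, a fixed order $q$, and the identity $\rho(st)=\rho(s)\rho(t)$. It does not cover missing entries or the Huber loss. For $p>0$, Corollary 4.1 concerns squared distances. Unsquared distances are not a bilinear function of short labels, and our proof gives no guarantee for that form of stress.

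## A Initialization procedure

We use two standard results (Basu et al., 2006, Theorems 13.22 and 14.16). Consider $h\ge2$ polynomials in $k$ variables, of degree at most $d\ge2$, with integer coefficients of at most $\tau\ge\log h$ bits.

- **(R1)** The polynomials realize $(hd)^{O(k)}$ sign patterns, and this count also holds for real coefficients. In time $(hd)^{O(k)}\mathrm{poly}(\tau)$ one can list the patterns together with a point realizing each. The coordinates of these points are algebraic numbers of degree $d^{O(k)}$ and bit size $\tau d^{O(k)}$.
- **(R2)** A first-order formula with $h$ such atoms and a bounded number of quantifier blocks has a quantifier-free equivalent, computable in time $(hd)^{\mathrm{poly}(k)}\mathrm{poly}(\tau)$. It has $(hd)^{\mathrm{poly}(k)}$ atoms, of degree $d^{\mathrm{poly}(k)}$ and bit size $\tau d^{\mathrm{poly}(k)}$.

In both statements, the degrees of the output do not depend on $h$.

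Call a condition on $\mathrm{poly}(k)$ real variables *$k$-simple* if it is given by a quantifier-free formula with $2^{\mathrm{poly}(k)}$ atoms of degree $2^{\mathrm{poly}(k)}$. By (R2), a formula built from $\mathrm{poly}(k)$ such conditions, with a bounded number of quantifier blocks, is again $k$-simple. Its description can be computed in time $2^{\mathrm{poly}(k)}\mathrm{poly}(\tau)$. We nest this operation only a bounded number of times.

The graph of $\rho$ is a fixed semialgebraic set, because $p$ is rational. Hence the graph of a weighted sum of $\mathrm{poly}(k)$ losses of simple arguments is $k$-simple, using one existential variable for each loss. If a parametrized set $\mathcal X$ and the graph of a function $f$ are $k$-simple, then so is the condition $y=\arg\min_{\mathcal X}f$. It reads

$$
y\in\mathcal X\ \wedge\ \forall y'\in\mathcal X:\ f(y)<f(y')\ \vee\ \big(f(y)=f(y')\wedge y\le_{\rm lex}y'\big).
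$$

**Lemma A.1.** *The number $\Gamma_0$ can be computed in time $(N/\varepsilon)^{\mathrm{poly}(r)}$. Given a rational $\Gamma>0$, the valid anchors can be partitioned into $(N/\varepsilon)^{\mathrm{poly}(r)}$ cells in the same time, up to a factor polynomial in the bit length of $\Gamma$. Each cell has fixed slots and a fixed, known profile. It is defined by a sign pattern of $\mathrm{poly}(N/\varepsilon)\,2^{\mathrm{poly}(r)}$ polynomials in $\theta$, of degree $2^{\mathrm{poly}(r)}$.*

*Proof.* Enumerate the $(qn^{q-1})^r$ choices of slots. The vector $(\theta,\Gamma)$ has $\mathrm{poly}(r)$ coordinates, and the condition $y=b_i$ is $r$-simple. So is each of the following conditions:

- $\Phi\in\mathcal Y$, $\Gamma>0$ and $R,\alpha_l,\beta_l\ge0$;
- $\mathcal X_i(\theta)\ne\emptyset$, for a given $i$;
- (V2);
- $\sigma(b_i)\le\ell/n$, for a given $i$ and a given integer $0\le\ell\le Gn$;
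- $\rho(A_e-\Phi(b_e))\le\ell\varepsilon\Gamma/n^q$, for a given $e$ and a given integer $0\le\ell\le Gn^q/\varepsilon$.

There are $\mathrm{poly}(Nr/\varepsilon)$ conditions. The signs of their polynomials determine whether the anchor is valid and, if it is, its profile. Substituting the given $\Gamma$ and applying (R1) lists the cells.

To find $\Gamma_0$, keep $\Gamma$ as a variable and list the valid sign patterns by (R1). Project each onto the $\Gamma$-axis by (R2). The result is a finite union of intervals, and root isolation gives its infimum. ∎

## B Proofs of Theorems 3.1, 3.2 and 3.3

The auxiliary lemmas stated here are proved in Appendix C.

### B.1 Auxiliary lemmas for Theorem 3.1

The first lemma collects the properties of the loss.

**Lemma B.1.** *We have $\rho(st)=\rho(s)\rho(t)$ and $\rho(t_1+\dots+t_k)\le k^p\max_j\rho(t_j)$. There is a constant $C_p\ge1$ such that, for all $\zeta\in(0,1]$,*

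$$
|\rho(s+t)-\rho(s)|\le\zeta\rho(s)+(C_p/\zeta)^p\rho(t).\tag{5}
$$

The second lemma is our substitute for incoherence. For an anchor satisfying (V1), define

$$
g_i(y)=\max\{\sigma(y),\ \sigma(b_i),\ \nu(y-b_i)\}.
$$

**Lemma B.2.** *If (V1) and (V2) hold, then for every entry $e$ and all $y_1,\dots,y_q\in\ker Q$,*

$$
\rho\big(\Phi(y)-\Phi(b_e)\big)\le q^p\,\Gamma\prod_{a=1}^qg_{e_a}(y_a).
$$

*If the anchor is valid and $y_a\in\mathcal T_{e_a}(\theta)$ for all $a$, the right side is at most $q^pD^q\Gamma\pi_e$.*

The third lemma justifies trimming. Let $H=\sum_{e\in\Lambda}\bar\rho_e$, which depends only on the cell.

**Lemma B.3.** *The following hold for every $\theta$ in a cell.*

1. *If $y_a\in\mathcal T_{e_a}(\theta)$ for all $a$, then $0\le\varphi_e(\Phi,y)\le M$.*
2. *If $x_i\in\mathcal T_i(\theta)$ for all $i$, then $\big|\mathrm{cost}(\Phi,x)/\Gamma-H-F(\Phi,x)\big|\le3\varepsilon$.*

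The fourth lemma bounds the linearization error on one batch. For a random slot $s$, distributed as in Section 2, define

$$
\psi_i(y;z)=q\,\mathbb E_s\left[\mathbf 1[i\circ s\notin\Lambda]\,\frac{\rho\big(A_{i\circ s}-\langle w_s(z),y\rangle\big)}{\Gamma\pi_{i\circ s}}\right].\tag{6}
$$

**Lemma B.4.** *Let $x_i,z_i\in\mathcal T_i(\theta)$ for all $i$, and suppose that $x$ and $z$ agree outside a batch $P$. Then*

$$
F(\Phi,x)-F(\Phi,z)\le\sum_{i\in P}\pi_i\big[\psi_i(x_i;z)-\psi_i(z_i;z)+\varepsilon\big].
$$

The last lemma is a uniform sampling bound.

**Lemma B.5.** *Let $f_\xi$, for $\xi\in\Xi\subseteq\mathbb R^{\mathrm{poly}(k)}$, be functions from a finite probability space to $[0,M]$. Suppose that for each point $o$ of the space, the condition $f_\xi(o)>\lambda$ agrees on $\Xi\times\mathbb R$ with a $k$-simple condition on $(\xi,\lambda)$, with real coefficients allowed. Then the empirical mean $\hat{\mathbb E}$ over $S$ independent points satisfies*

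$$
\mathbb E\sup_{\xi\in\Xi}\big|\hat{\mathbb E}f_\xi-\mathbb Ef_\xi\big|\le M\,\mathrm{poly}(k)/\sqrt S.
$$

### B.2 Proof of Theorem 3.1

We first show that a good vector $\omega^*$ exists. We then show that Algorithm 1 finds a solution that is almost as good.

**Existence of $\omega^*$.** Set $z^0=z$, and give each heavy item the label $z_i$. For $j=1,\dots,K$, put $w_{jl}=w_{s_{jl}}(z^{j-1})$, computed with the form $\Phi^*$. Obtain $z^j$ from $z^{j-1}$ by replacing the labels in $P_j$ with those given by (3) at $\theta^*$. This defines an admissible $\omega^*$ with $x(\theta^*,\omega^*)=z^K$. All labels remain in their trust regions.

For $i\in P_j$, let $\hat\psi_i$ be the empirical version of $\psi_i(\cdot\,;z^{j-1})$ over the slots of batch $j$, and put

$$
\delta_i=\sup_{y\in\mathcal T_i(\theta^*)}\big|\hat\psi_i(y)-\psi_i(y;z^{j-1})\big|.
$$

The labels $z^{j-1}$ depend only on earlier batches, so they are independent of these slots. By Lemma B.3, the integrand in (6) lies in $[0,M]$. For a fixed slot, the condition that it exceeds $\lambda$ is $r$-simple in $(y,\lambda)$. By Lemma B.5, we may therefore choose $S=\mathrm{poly}(r/\varepsilon)$ so that $\mathbb E\delta_i\le\varepsilon/10$.

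The objective in (3) is a positive multiple of $\hat\psi_i$, and $z_i^{j-1}$ is feasible for it. Hence

$$
\psi_i(z^j_i;z^{j-1})-\psi_i(z_i^{j-1};z^{j-1})\le2\delta_i.
$$

Summing Lemma B.4 over the batches gives

$$
F(\Phi^*,z^K)\le F(\Phi^*,z)+\varepsilon+2\sum_{i\text{ not heavy}}\pi_i\delta_i.
$$

By Markov's inequality, with probability at least $9/10$,

$$
F(\Phi^*,z^K)\le F(\Phi^*,z)+3\varepsilon.\tag{7}
$$

**Accuracy of the search.** Condition on the drawn slots. Consider the functions $e\mapsto\varphi_e(\Phi,x_e(\theta,\omega))$, over all $\theta\in\Theta$ and admissible $\omega$. By Lemma B.3 they take values in $[0,M]$.

The pair $(\theta,\omega)$ has $\mathrm{poly}(r/\varepsilon)$ coordinates. A fixed entry $e$ involves at most $q$ labels, each of which is either part of $\omega$ or defined through (1) and (3). The condition $\varphi_e>\lambda$ is thus $(r/\varepsilon)$-simple, with bounds that do not depend on $S'$. By Lemma B.5 and Markov's inequality, we may choose $S'=\mathrm{poly}(r/\varepsilon)$ so that, with probability at least $9/10$,

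$$
\sup_{\theta,\omega}\big|\hat F(\theta,\omega)-F(\Phi,x(\theta,\omega))\big|\le\varepsilon.\tag{8}
$$

Suppose that (7) and (8) both hold, and let $(\Phi,x)$ be the output. Then

$$
F(\Phi,x)\le\hat F(\theta^*,\omega^*)+2\varepsilon\le F(\Phi^*,z^K)+3\varepsilon\le F(\Phi^*,z)+6\varepsilon.
$$

Apply part 2 of Lemma B.3 to $(\Phi,x)$ and to $(\Phi^*,z)$. The number $H$ is the same for both, so $\mathrm{cost}(\Phi,x)\le\mathrm{cost}(\Phi^*,z)+12\varepsilon\Gamma$.

**Running time.** We suppress polynomial factors in the bit length of $\Gamma$. For $\lambda\in\{0,\varepsilon,2\varepsilon,\dots,M\}$, consider the condition on $\theta$ that some admissible $\omega$ has $\hat F(\theta,\omega)\le\lambda$. It involves only the heavy items and the at most $qS'$ sampled items. It is therefore $(r/\varepsilon)$-simple, and (R2) computes it in time $2^{\mathrm{poly}(r/\varepsilon)}\mathrm{poly}(N)$.

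Only after $\omega$ has been eliminated do we add the constraints that define $\Theta$. The resulting system has $\mathrm{poly}(N)2^{\mathrm{poly}(r/\varepsilon)}$ polynomials of degree $2^{\mathrm{poly}(r/\varepsilon)}$, in just $\mathrm{poly}(r)$ variables. By (R1), it can be solved in time $2^{\mathrm{poly}(r/\varepsilon)}N^{\mathrm{poly}(r)}$. It is feasible for $\lambda=M$. We take the least feasible $\lambda$ and a solution $\hat\theta$.

The coordinates of $\hat\theta$ have degree $2^{\mathrm{poly}(r/\varepsilon)}$, so the condition $\theta=\hat\theta$ is $(r/\varepsilon)$-simple. Another use of (R1) and (R2) finds a corresponding $\hat\omega$, with the same type of degree bound. This completes Step 4. Each label $x_i(\hat\theta,\hat\omega)$ is then the unique solution of an $(r/\varepsilon)$-simple condition, and is computed separately in time $2^{\mathrm{poly}(r/\varepsilon)}\mathrm{poly}(N)$. ∎

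### B.3 Auxiliary lemma for Theorem 3.2

**Lemma B.6.** *Let vectors $(v_s)_{s\in\mathcal S}$ span a space $W$ of dimension $k$, and let $\eta_s>0$. Assume one of the following:*

- *$\mathcal S$ is finite;*
- *$\mathcal S=W\setminus\{0\}$, $v_s=s$, and $\eta_s=\sum_j\rho(\langle s,x_j\rangle)$ for finitely many vectors $x_j$ that span $W$.*

*Then $W$ has a basis $v_{s_1},\dots,v_{s_k}$ in which every $v_s=\sum_lc_lv_{s_l}$ satisfies $\rho(c_l)\le\eta_s/\eta_{s_l}$ for all $l$.*

### B.4 Proof of Theorem 3.2

Let $W$ be the span of the labels $x_i^*$. Take $\Phi=\Phi^*$, let $Q$ be the orthogonal projection onto $W^\perp$, and let $R=\max_i\|x_i^*\|$. Then $x_i^*\in\mathcal X_i(\theta^*)$, so (V1) holds. Whenever a basis below has fewer than $r$ elements, the unused weights $\alpha_l$ or $\beta_l$ are set to zero.

**The row norm.** Put $\eta(u)=\sum_j\rho(\langle u,x^*_j\rangle)$. Take the basis $(u_l)$ of $W$ from the second case of Lemma B.6, and set $\alpha_l=r^p/\eta(u_l)$. For $u=\sum_lc_lu_l$, Lemma B.1 gives

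$$
\rho(\langle u,y\rangle)\le r^p\sum_l\rho(c_l)\rho(\langle u_l,y\rangle)\le\sigma(y)\sum_j\rho(\langle u,x_j^*\rangle).\tag{9}
$$

For $y\in W$, the two outer expressions depend only on the projection of $u$ onto $W$. So the inequality between them holds for all $u\in\mathbb R^r$ and $y\in W$. Moreover,

$$
\sum_i\sigma(x_i^*)=\sum_l\alpha_l\,\eta(u_l)\le r^{p+1}.\tag{10}
$$

**The step size.** For each slot $s$, put $w_s=w_s(x^*)$ and

$$
\eta_s=\frac{\Gamma}{qn^{q-1}}+\sum_i\rho\big(A_{i\circ s}-\langle w_s,x_i^*\rangle\big).
$$

Every entry can be written as $i\circ s$ in exactly $q$ ways, so $\sum_s\eta_s\le(q+1)\Gamma$. Apply the first case of Lemma B.6 to the vectors $w_s$. This gives the slots $s_l$ of the anchor. Set $v_l=w_{s_l}$ and $\beta_l=(q+1)r^p/\eta_{s_l}$. For every $y$,

$$
\sum_s\rho(\langle w_s,y\rangle)\le r^p\sum_l\frac{\sum_s\eta_s}{\eta_{s_l}}\,\rho(\langle v_l,y\rangle)\le\Gamma\nu(y).\tag{11}
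$$

Now let $y_1,\dots,y_q\in W$ and $a\in[q]$. The form $\Phi^*$ is linear in each argument, so we may apply (9) in turn at every position other than $a$. This gives

$$
\rho\big(\Phi^*(y_1,\dots,y_q)\big)\le\Big(\prod_{a'\ne a}\sigma(y_{a'})\Big)\sum_{f\in[n]^{q-1}}\rho(\langle w_{(a,f)},y_a\rangle).
$$

Together with (11), this proves (V2).

**The initial labels.** By (10) and the choice of $\beta_l$,

$$
\sum_ih_i(x_i^*)\le r^{p+1}+\sum_l\beta_l\eta_{s_l}\le(q+2)r^{p+1}.
$$

Since $h_i(b_i)\le h_i(x_i^*)$, both $\sigma(b_i)$ and $\sigma(x_i^*)$ are at most $h_i(x_i^*)$. Each number $\langle v_l,x_i^*-b_i\rangle$ is a difference of two residuals appearing in (1), so

$$
\nu(x_i^*-b_i)\le2^p\big(h_i(b_i)+h_i(x_i^*)\big)\le2^{p+1}h_i(x_i^*).
$$

Therefore

$$
\sum_ig_i(x_i^*)\le\mu.\tag{12}
$$

Summing Lemma B.2 over all entries, with $y=x^*_e$, and using Lemma B.1 gives

$$
\mathrm{cost}(\Phi^*,b)\le2^p(1+q^p\mu^q)\,\Gamma.
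$$

Rounding adds at most $1$ to each sum in (V3). Thus $\sum_e\bar\rho_e\le1+2^p(1+q^p\mu^q)\le G$ and $\sum_i\bar\sigma_i\le1+\mu\le G$. The anchor is valid.

**Moving into the trust regions.** Let $I=\{i:x_i^*\notin\mathcal T_i(\theta^*)\}$. For $i\in I$ we have $D\pi_i<2g_i(x_i^*)$. By (2) and (12),

$$
m(I):=\sum_{i\in I}m_i\le(q+2)G\cdot\frac{2\mu}{D}\le\frac{\varepsilon}{G}.\tag{13}
$$

Set $z_i=b_i$ for $i\in I$ and $z_i=x_i^*$ otherwise. Then $z_i\in\mathcal T_i(\theta^*)$ and $g_i(z_i)\le g_i(x_i^*)$ for all $i$. For $i\in I$ we also have $g_i(z_i)=\sigma(b_i)\le m_i$.

Let $E$ be the set of entries that contain an item of $I$. Entries outside $E$ have the same loss under $z$ as under $x^*$. By Lemmas B.1 and B.2, the entries in $E$ cost at most

$$
2^p\,\Gamma\sum_{e\in E}\Big(\bar\rho_e+q^p\prod_ag_{e_a}(z_{e_a})\Big)\le2^p\big(1+q^{p+1}\mu^{q-1}\big)\,m(I)\,\Gamma\le G\,m(I)\,\Gamma.
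$$

The first inequality uses the definition of $m_i$, a union bound over the position of the item in $I$, and (12). The second uses $q\le\mu$. By (13), this cost is at most $\varepsilon\Gamma$. ∎

### B.5 Proof of Theorem 3.3

Run TALC with an accuracy $\varepsilon'$, where $1/\varepsilon'=\lceil45G/\varepsilon\rceil$. This is well defined because $G$ does not depend on the accuracy. Compute $\Gamma_0$ by Lemma A.1.

**The case $\Gamma_0>0$.** By (4), the chosen scale satisfies $2\,\mathrm{OPT}\le\Gamma\le3G\,\mathrm{OPT}$. There is a solution of cost at most $\mathrm{OPT}+\varepsilon'\Gamma\le\Gamma$. Apply Theorem 3.2 to it, and then Theorem 3.1 to the cell of the resulting anchor. With probability at least $4/5$, that cell yields a solution of cost at most $\mathrm{OPT}+14\varepsilon'\Gamma$.

Comparing the candidates by their rounded costs loses at most another $\varepsilon'\Gamma$. The final cost is thus at most

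$$
\mathrm{OPT}+15\varepsilon'\Gamma\le(1+\varepsilon)\,\mathrm{OPT}.
$$

By Lemma B.3, every candidate costs at most $(G+M+3)\Gamma$, so each entry has only $\mathrm{poly}(Nr/\varepsilon)$ possible rounded losses. Testing one of them is an $(r/\varepsilon)$-simple condition on $\Phi$ and at most $q$ labels. There are $(N/\varepsilon)^{\mathrm{poly}(r)}$ cells, and $\Gamma$ can be chosen with at most that many bits. The stated running time follows.

**The case $\Gamma_0=0$.** By (4), $\mathrm{OPT}=0$. Repeat the computation of $\Gamma_0$ with exponent $p=0$. For this exponent the cost is an integer, so the new $\Gamma_0$ vanishes exactly when an exact fit exists. If it does, take an anchor that is valid for $p=0$ at scale $1/(2G)$, with $G$ the constant for that exponent. Its initial labels cost at most $1/2$ and hence fit exactly.

Otherwise the infimum is not attained. For the original exponent, take an anchor that is valid at scale $2^{-\ell}/G$. Its initial labels cost at most $2^{-\ell}$. In both situations the anchor exists by Theorem 3.2 and is found by Lemma A.1 and (R1). ∎

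## C Proofs of Lemmas B.1–B.6

**Proof of Lemma B.1.** The first two claims are immediate, and so is (5) when $p=0$. For $p>0$, choose $c\ge2$ such that $|(1+\tau)^p-1|\le c|\tau|$ whenever $|\tau|\le1/2$. If $|t|\le\zeta|s|/c$, the left side of (5) is at most $\zeta\rho(s)$. Otherwise both $|s|$ and $|s+t|$ are at most $(2c/\zeta)|t|$, and the left side is at most $(2c/\zeta)^p\rho(t)$. Take $C_p=2c$. ∎

**Proof of Lemma B.2.** By multilinearity,

$$
\Phi(y)-\Phi(b_e)=\sum_{a=1}^q\Phi\big(y_1,\dots,y_{a-1},\ y_a-b_{e_a},\ b_{e_{a+1}},\dots,b_{e_q}\big).
$$

All arguments lie in $\ker Q$. By (V2), the loss of each summand is at most $\Gamma\prod_ag_{e_a}(y_a)$, and Lemma B.1 gives the first claim. For $y\in\mathcal T_i(\theta)$, inequality (2) and the definition of the trust region give $g_i(y)\le D\pi_i$. This proves the second claim. ∎

**Proof of Lemma B.3.** If $e\notin\Lambda$, then by Lemmas B.1 and B.2,

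$$
\rho(A_e-\Phi(y))\le2^p\,\Gamma\max\{\bar\rho_e,\ q^pD^q\pi_e\}\le2^pB\,\Gamma\pi_e.
$$

This proves part 1.

Now let $e\in\Lambda$ and put $\zeta=\varepsilon/G$. The definition of $B$ gives $(C_p/\zeta)^pq^pD^q\le\zeta B$. Apply (5) with $s=A_e-\Phi(b_e)$ and $t=\Phi(b_e)-\Phi(x_e)$. Using Lemma B.2 and accounting for the rounding,

$$
\left|\frac{\rho(A_e-\Phi(x_e))}{\Gamma}-\bar\rho_e\right|\le\frac{\varepsilon}{n^q}+\zeta\bar\rho_e+\zeta B\pi_e\le\frac{\varepsilon}{n^q}+2\zeta\bar\rho_e.
$$

By (V3), the sum of these bounds over $\Lambda$ is at most $3\varepsilon$. The entries outside $\Lambda$ cost exactly $\Gamma F(\Phi,x)$, which proves part 2. ∎

**Proof of Lemma B.4.** We omit $\Phi$ from the notation. Let $z_e^{(a)}$ be the tuple $z_e$ with its $a$-th member replaced by $x_{e_a}$. By (6),

$$
\sum_{i\in P}\pi_i\big[\psi_i(x_i;z)-\psi_i(z_i;z)\big]=\mathbb E_{e\sim\pi^{\otimes q}}\sum_{a:\,e_a\in P}\big[\varphi_e(z_e^{(a)})-\varphi_e(z_e)\big].
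$$

If at most one position of $e$ holds an item of $P$, the inner sum equals $\varphi_e(x_e)-\varphi_e(z_e)$. Otherwise, by part 1 of Lemma B.3, the two quantities differ by at most $(q+1)M$. That bound also applies when a repeated item carries different labels at different positions.

The second case has probability at most $\binom q2\pi(P)^2\le q^2\kappa\,\pi(P)$. The total error is therefore at most $(q+1)Mq^2\kappa\,\pi(P)=\varepsilon\,\pi(P)$. ∎

**Proof of Lemma B.5.** We bound the VC dimension $V$ of the sets $\{o:f_\xi(o)>\lambda\}$ as in Goldberg and Jerrum (1995). For any $h$ points, membership is determined by the signs of $h2^{\mathrm{poly}(k)}$ polynomials of degree $2^{\mathrm{poly}(k)}$ in $\mathrm{poly}(k)$ variables. If the points are shattered, (R1) gives $2^h\le(h2^{\mathrm{poly}(k)})^{\mathrm{poly}(k)}$. Hence $V\le\mathrm{poly}(k)$.

For a class of sets of VC dimension at most $V$, with $V\ge1$, the expected largest deviation between empirical and true probabilities is $O(\sqrt{V/S})$ (Vershynin, 2018, Theorem 8.3.23). The lemma follows on writing $f_\xi=\int_0^M\mathbf 1[f_\xi>\lambda]\,d\lambda$. ∎

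**Proof of Lemma B.6.** The case $k=0$ is trivial. Otherwise, take determinants in a fixed basis of $W$, and choose $s_1,\dots,s_k$ to maximize

$$
\frac{\rho\big(\det(v_{s_1},\dots,v_{s_k})\big)}{\eta_{s_1}\cdots\eta_{s_k}}.
$$

The maximum is attained if $\mathcal S$ is finite. In the second case, the ratio takes finitely many values when $p=0$. When $p>0$, it is unchanged by rescaling any argument and is continuous on a product of unit spheres.

The maximum is positive, so the chosen vectors form a basis. If $v_s=\sum_lc_lv_{s_l}$, then replacing $s_l$ by $s$ multiplies the ratio by $\rho(c_l)\,\eta_{s_l}/\eta_s$. By maximality, this factor is at most $1$. ∎
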